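# Sharing the FIND eliminations among energies: amortized computation of retarded and less-than Green's functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $N_x\times N_y$ mesh with $N_x\le N_y$ and $n=N_xN_y$, the FIND algorithm of Li and Darve computes the diagonal and nearest-neighbor entries of the retarded and less-than Green's functions in $O(nN_x)$ operations per energy. Matrix multiplication with exponent $\omega$ lowers this to $O(nN_x^{\omega-2})$. We go below both bounds when $K$ energies are treated together and the device matrices, apart from the contacts, are polynomials of bounded degree in the energy.

If the contact self-energies are matrix fractions of degree $O(N_y)$ and $K\ge N_y$, the total cost is $\tilde O(nK+n^{\omega-1}K^{3-\omega})$. For $K\ge n$ this is the size of the output up to logarithms, even with classical matrix multiplication.

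We also treat arbitrary self-energies on $p=O(N_x)$ contact nodes, under a nonsingularity condition that can always be arranged for a Hermitian Hamiltonian. The energy-summed charge and current densities then cost $\tilde O(nN_x^{\omega-1}+K(1+p^\omega))$ in total. For any fixed $\epsilon>0$, the individual energies cost $\tilde O(nN_x^\epsilon+p^\omega)$ each, once $K$ exceeds a suitable power of $N_x$. The exponent of the contact term cannot be lowered below that of matrix multiplication. All algorithms are deterministic, and all costs count exact arithmetic operations.

### Main Notations

| Symbol | Meaning |
|---|---|
| $N_x,N_y,n$ | mesh dimensions and number of nodes |
| $E_1,\dots,E_K$ | distinct real energies |
| $\mathsf P$, $p$ | set of contact nodes and its size |
| $\mathsf C$, $\bar{\mathsf C}$ | a cluster and its complement |
| $\mathsf B_{\mathsf C},\mathsf I_{\mathsf C},\mathsf S_{\mathsf C}$ | boundary, inner and private inner nodes |
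| $M(E)$, $M_k$ | doubled matrix without and with contacts, Eq. (2) |
| $\mathcal U_{\mathsf C}$ | reduced system of a set of rows, Section 3.1 |
| $\omega$; $(\kappa,\epsilon)$ | exponents of square and rectangular matrix products |
| $\tilde O$ | $O$ up to a power of $\log(nK)$ |

## 1 Introduction

In the non-equilibrium Green's function formalism, charge and current are obtained by summing a few entries of the less-than Green's function over a grid of energies. Sparse direct solvers start afresh at every energy, although inside the device the matrices often differ only by a multiple of the identity. We show that this dependence can be used to lower the order of the cost.

We work on an $N_x\times N_y$ mesh with $N_x\le N_y$ and $n\ge2$. The *stencil entries* of a matrix are those whose two nodes coincide or are neighbors in the five-point stencil. A *stencil matrix* has no other nonzero entries. Let $\mathsf P$ be a possibly empty set of $p=O(N_x)$ nodes on the physical boundary. At distinct real energies $E_1,\dots,E_K$, put

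$$
\begin{aligned}
A_k&=A(E_k)-\Sigma^r_k, & \Sigma_k&=\Sigma(E_k)+\Sigma^c_k,\\
G^r_k&=A_k^{-1}, & G^<_k&=A_k^{-1}\Sigma_kA_k^{-\dagger}.
\end{aligned}\tag{1}
$$

Throughout the paper, $A(E)$ and $\Sigma(E)$ are stencil matrices of complex polynomials of degree at most a constant $\delta\ge1$. The usual example is $A(E)=EI-H$. The contact blocks $\Sigma^r_k$ and $\Sigma^c_k$ are supported on $\mathsf P\times\mathsf P$ and may be dense. Every $A_k$ is assumed nonsingular.

We count exact operations in $\mathbb C$, including conjugations and zero tests. We fix $2<\omega\le3$ such that a bilinear algorithm multiplies $m\times m$ matrices in $O(m^\omega)$ operations. Every $\omega>9/4$ is available [21].

Li and Darve [1] compute the stencil entries of $G^r$ and $G^<$ at one energy in $O(nN_x)$ operations. Our contributions are the following.

- For rational contacts (defined in Section 3) and $K\ge N_y$, the same entries at all energies cost $\tilde O(nK+n^{\omega-1}K^{3-\omega})$. No pivot block has to be invertible (Theorem 1).
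- For arbitrary contacts, under a mild nonsingularity condition, a weighted sum over the energies costs $\tilde O(nN_x^{\omega-1}+K(1+p^\omega))$. The number of energies no longer multiplies the size of the device (Theorem 2a).
- Under the same condition, if $\kappa\ge1$, $\epsilon>1/(4\kappa)$ and $K\ge N_x^\kappa$, each individual energy costs $\tilde O(nN_x^\epsilon+p^\omega)$ (Theorem 2b).
- The contact term is unavoidable, up to the choice of $\omega$ (Theorem 3).

Table 1 compares these bounds with earlier ones.

**Table 1.** Cost per energy, without logarithmic factors. The first three rows do not need polynomial dependence on $E$.

| Method | Cost per energy | Restriction |
|---|---|---|
| Recursive Green's function [3] | $nN_x^2$ | |
| Nested dissection [1, 6] | $nN_x$ | |
| The same with fast products | $nN_x^{\omega-2}$ | |
| Theorem 1 | $n(n/K)^{\omega-2}$ | rational contacts, $N_y\le K\le n$ |
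| Theorem 1 | $n$ | rational contacts, $K\ge n$ |
| Theorem 2a | $1+p^\omega+nN_x^{\omega-1}/K$ | weighted sum only |
| Theorem 2b | $nN_x^\epsilon+p^\omega$ | $K\ge N_x^\kappa$ |

We now comment on related techniques. Selected inversion [4, 5], its extension to $G^<$ [6] and recent parallel solvers [7] treat one energy at a time. The use of fast matrix products in nested dissection goes back to Lipton, Rose and Tarjan [8]; see Solomonik [9] for factorizations without pivot assumptions. The third row of Table 1 is the best general exact bound known to us. Approximate methods such as [24] depend on decay of the inverse, which we do not assume.

Three earlier approaches do share work among energies. Contact block reduction [10] confines the energy-dependent inversion to the contacts, as we do in Section 4, but it starts from the eigenvectors of the closed device. De Sa et al. [13] compute projections of the resolvent of banded and quasiseparable matrices by divide and conquer over rational functions.

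The third approach uses the Frobenius form. For a sparse $H$ with a single invariant factor, the randomized methods of [11, 12], stated over finite fields, yield $O(n)$ entries of $(EI-H)^{-1}$ in $\tilde O(n^2)$ operations. This anticipates the endpoint $K\ge n$ of Theorem 1 in that special case. Theorem 1 allows repeated eigenvalues and dense contacts, and for $\omega<3$ it is subquadratic when $K$ is polynomially smaller than $n$.

Our ingredients have the following origins. The two passes over a cluster tree are those of FIND [1, 2]. Elimination by polynomial kernel bases comes from the inversion of dense polynomial matrices [16, 17]. Reading entries of an inverse off a reversed computation is due to Baur and Strassen [18].

Properties are stated where they are needed and proved in the appendix.

## 2 Previous work

### 2.1 Brief description of the FIND algorithm

Bisect the mesh recursively, always halving a longest side as evenly as possible, until single nodes remain. The resulting rectangles are the *clusters*.

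A node of $\mathsf C$ belongs to the boundary set $\mathsf B_{\mathsf C}$ if it has a neighbor outside $\mathsf C$ or lies in $\mathsf P$. The other nodes form $\mathsf I_{\mathsf C}$. If $\mathsf C$ has children $\mathsf C_1,\mathsf C_2$, its private inner nodes are $\mathsf S_{\mathsf C}=(\mathsf B_{\mathsf C_1}\cup\mathsf B_{\mathsf C_2})\setminus\mathsf B_{\mathsf C}$.

The upward pass of FIND reduces each cluster to its boundary by merging its children. The downward pass reduces the complement of each cluster, by merging its sibling with the complement of its parent. A small system at each leaf then gives the desired entries. The cost is governed by the following counts.

**Property 1 (cluster sizes).** *Put $b_{\mathsf C}=\min(N_x,|\mathsf C|^{1/2})$. Then $|\mathsf B_{\mathsf C}|=O(b_{\mathsf C})$. A child has between one third and two thirds of the nodes of its parent. At most $2|\mathsf C|/m$ clusters inside $\mathsf C$ have size in $[m,2m)$.*

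In particular, $\sum_{\mathsf C}|\mathsf C|=O(n\log n)$.

We handle $G^r$ and $G^<$ together through the standard triangular Keldysh matrix. Let $A^*(E)$ be the transpose of $A(E)$ with conjugated coefficients, and set

$$
M(E)=\begin{pmatrix}A(E)&-\Sigma(E)\\0&A^*(E)\end{pmatrix},\quad
\Theta_k=\begin{pmatrix}\Sigma^r_k&\Sigma^c_k\\0&(\Sigma^r_k)^\dagger\end{pmatrix},\quad
M_k=M(E_k)-\Pi\Theta_k\Pi^T. \tag{2}
$$

Here $\Theta_k$ is restricted to the $2p$ contact indices, and $\Pi$ consists of the corresponding columns of the identity. Since $E_k$ is real,

$$
M_k^{-1}=\begin{pmatrix}G^r_k&G^<_k\\0&(G^r_k)^\dagger\end{pmatrix}.
$$

Each node now carries two indices, and a set of nodes also denotes its set of indices. Two indices are *adjacent* if their nodes coincide or are neighbors. Our task is to find $M_k^{-1}(i,j)$ for adjacent $i,j$.

### 2.2 Polynomial matrices

Products, quotients, gcds, multipoint evaluation and interpolation of scalar polynomials have nearly linear cost [20].

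A *degree vector* $s$ has nonnegative integer entries, with sum $|s|$. It *bounds* a polynomial matrix $F$ if row $j$ of $F$ has degree at most $s_j$. A matrix $N$ has *type* $(s',s)$ if $\deg N_{ij}\le s'_i-s_j$ for all $i,j$, where $\deg0=-\infty$. If both conditions hold, then $s'$ bounds $NF$.

A *kernel basis* of $F$ is a matrix whose rows form a basis of the $\mathbb C[E]$-module $\{u:uF=0\}$.

**Property 2 (kernel bases).** *Let $F$ have full column rank and at most $b$ rows. Let $s$ bound $F$, and let $\xi\ge\max(|s|,b)$.*

1. *A kernel basis of type $(s',s)$ with $|s'|\le|s|$ can be computed deterministically in $\tilde O(b^{\omega-1}\xi)$ operations.*
2. *Every kernel basis has full row rank at every point of $\mathbb C$.*

Part 1 is the theorem of Zhou, Labahn and Storjohann [14]; see also [15, Section 2.5]. If $F$ has few columns, apply it to $\operatorname{diag}(F,I_b)$.

For $\kappa\ge1$ and $\epsilon>0$, call $(\kappa,\epsilon)$ *admissible* if a bilinear algorithm multiplies an $m\times m$ by an $m\times\lceil m^\kappa\rceil$ matrix in $O(m^{1+\kappa+\epsilon})$ operations. The pair $(1,\omega-2)$ is admissible. By Uznański's bound [22], so is every pair with $\epsilon>1/(4\kappa)$.

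A *linear circuit* is a sequence of additions and multiplications by precomputed constants. The next property extends the unbalanced product of [14] to two sides and to an excess degree $D$.

**Property 3 (products).** *Let $(\kappa,\epsilon)$ be admissible and $D\ge0$. Suppose that all matrices have dimensions at most $b$, and that all degree vectors have sum at most $\xi$, where $\xi\ge b$. Let $N$ have type $(s',s)$ and $N'$ have type $(t',t)$. Each of the products*

1. *$NF$, where $\deg F_{jl}\le s_j+D$,*
2. *$NYN'^{\,T}$, where $\deg Y_{jl}\le s_j+t_l+D$,*

*is computed by a linear circuit in the coefficients of $F$ or $Y$. Building and running the circuit costs*

$$
\tilde O\big(b^{\kappa+\epsilon}\xi+b^{2+\epsilon}D\big). \tag{3}
$$

For $(\kappa,\epsilon)=(1,\omega-2)$ and $D=0$, this is the cost in Property 2.

## 3 Extension of FIND to many energies

We call the contacts *rational* if each of the sequences $\Sigma^r_k$ and $\Sigma^c_k$ is given in the form $V(E_k)Q(E_k)^{-1}W(E_k)$. Here $V,Q,W$ are polynomial matrices of dimensions $O(N_x)$ and degree $O(N_y)$, and each $Q(E_k)$ is nonsingular. Energy-independent contacts are rational. Absorbing layers inside the mesh need no contact blocks at all.

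**Theorem 1.** *In the setting (1), suppose that the contacts are rational and $K\ge N_y$. The stencil entries of all $G^r_k$ and $G^<_k$ can be computed deterministically in*

$$
\tilde O\big(nK+n^{\omega-1}K^{3-\omega}\big)
$$

*operations. For $K\ge n$ this is $\tilde O(n)$ per energy, even with $\omega=3$.*

The idea is to run the large merges only once, with $E$ as an indeterminate. Written entry by entry, a $b\times b$ Schur complement could take $b^2n$ coefficients. We store instead $O(b)$ polynomial equations whose degrees add up to $O(n)$, which takes $O(bn)$ coefficients.

### 3.1 Elimination without pivot blocks

The class of fractions $VQ^{-1}W$ is closed under conjugate transposition at real energies. It is also closed under sums, by taking $Q$ block diagonal. We may therefore write $\Theta_k=(VQ^{-1}W)(E_k)$ with the same orders of size and degree. Set

$$
\hat M(E)=\begin{pmatrix}M&-\Pi&0\\0&I&-V\\-W\Pi^T&0&Q\end{pmatrix}.
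$$

At $E_k$, the Schur complement onto the first block is $M_k$. Hence $\hat M(E_k)$ is nonsingular, and the leading block of its inverse is $M_k^{-1}$.

The last two block rows are the *auxiliary rows*. There are $O(N_x)$ of them, and their degrees add up to $O(n)$. In this section a cluster stands for its set of rows, and complements are taken among all rows of $\hat M$. The complement of the root is thus the set of auxiliary rows.

The *pattern* of $\hat M$ consists of the adjacent positions of $M$, the nonzeros of $\Pi$, and all positions of the auxiliary rows in contact or auxiliary columns. For a set $\mathsf C$ of rows, define:

- $\operatorname{own}(\mathsf C)$, the columns whose pattern lies entirely in $\mathsf C$;
- $\operatorname{sh}(\mathsf C)=\operatorname{sh}(\bar{\mathsf C})$, the columns whose pattern meets both $\mathsf C$ and $\bar{\mathsf C}$.

For a cluster, each shared column is attached to a node of $\mathsf B_{\mathsf C}$ or to a neighbor of one. Therefore $|\operatorname{sh}(\mathsf C)|=O(b_{\mathsf C})$.

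Let $\mathcal V_k(\mathsf C)$ be the space of linear combinations of the rows $\mathsf C$ of $\hat M(E_k)$ that vanish on $\operatorname{own}(\mathsf C)$. A *reduced system* $\mathcal U_{\mathsf C}$ is a polynomial matrix, supported on the columns $\operatorname{sh}(\mathsf C)$, whose rows at each $E_k$ form a basis of $\mathcal V_k(\mathsf C)$. It has at most $|\operatorname{sh}(\mathsf C)|$ rows.

**Property 4 (merge).** *Define $T$ and $\mathsf S$ in either of two ways:*

1. *$T=\hat M(\mathsf C,:)$ and $\mathsf S=\operatorname{own}(\mathsf C)$;*
2. *$\mathsf C=\mathsf C_1\sqcup\mathsf C_2$, the matrix $T$ stacks $\mathcal U_{\mathsf C_1}$ on $\mathcal U_{\mathsf C_2}$, and $\mathsf S=\operatorname{own}(\mathsf C)\setminus(\operatorname{own}(\mathsf C_1)\cup\operatorname{own}(\mathsf C_2))$.*

*Then $T(:,\mathsf S)$ has full column rank. For any kernel basis $N$ of it, $NT$ is a reduced system for $\mathsf C$.*

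**Property 5 (last step).** *Let $\mathsf C$ be a leaf. Stack $\hat M(\mathsf C,:)$ on $\mathcal U_{\bar{\mathsf C}}$, evaluate at $E_k$, and keep the columns $\operatorname{own}(\mathsf C)\cup\operatorname{sh}(\mathsf C)$. The result is a nonsingular matrix of order $O(1)$. Its inverse contains $M_k^{-1}(i,j)$ for all $j\in\mathsf C$ and all $i$ adjacent to $j$.*

Both properties also apply to the constant matrix $\hat M(E_k)$ at a single energy.

### 3.2 The algorithm and pseudo-code

Put $r=\lceil n/K\rceil$, so that $r\le N_x$. A cluster is *terminal* if it is maximal among the clusters with at most $r^2$ nodes. The terminal clusters partition the mesh, and each has more than $r^2/3$ nodes.

**Procedure** `sweep`

1. Over $\mathbb C[E]$, compute the reduced systems of the auxiliary rows and of the leaves. Then compute those of all clusters, from the leaves upward.
2. Over $\mathbb C[E]$, go from the root down to the terminal clusters. Obtain $\mathcal U_{\bar{\mathsf C}}$ by merging the sibling of $\mathsf C$ with the complement of its parent.
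3. For each terminal $\mathsf C$, evaluate $\mathcal U_{\bar{\mathsf C}}$ and $\hat M(\mathsf C,:)$ at all energies.
4. For each terminal $\mathsf C$ and each $k$, run both passes with constant matrices in the subtree of $\mathsf C$. Apply Property 5 at its leaves.

### 3.3 Computation cost

**Proof of Theorem 1.** Correctness follows from Properties 4 and 5.

By Property 2, a merge never increases the sum of the degree bounds. Hence $\mathcal U_{\mathsf C}$ is bounded by a degree vector of sum $O(|\mathsf C|)$, and $\mathcal U_{\bar{\mathsf C}}$ by one of sum $O(n)$. The merges that produce them involve matrices of dimensions $O(b_{\mathsf C})$.

*Step 1.* By Properties 2 and 3, the cost is

$$
\tilde O\Big(N_x^{\omega-1}n+\sum_{\mathsf C}b_{\mathsf C}^{\omega-1}|\mathsf C|\Big)=\tilde O(nN_x^{\omega-1}).
$$

This is $\tilde O(n^2r^{\omega-3})$, because $N_x^2\le n$, $r\le N_x$ and $\omega\le3$.

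*Step 2.* The $O(n/m)$ clusters with size in $[m,2m)$ cost $\tilde O(m^{(\omega-1)/2}n)$ each, or $\tilde O(n^2m^{(\omega-3)/2})$ together. Only sizes above $r^2/3$ occur, so the total is $\tilde O(n^2r^{\omega-3})$.

*Step 3.* For a terminal cluster, $\mathcal U_{\bar{\mathsf C}}$ has $O(r)$ rows and columns and $O(rn)$ coefficients. Evaluation costs $\tilde O(rn+r^2K)$, which is $\tilde O(r^2K)$ since $n\le rK$. There are $O(n/r^2)$ terminal clusters, so the total is $\tilde O(nK)$.

*Step 4.* For one terminal cluster and one energy, the subclusters with size in $[m,2m)$ cost $\tilde O((r^2/m)\,m^{\omega/2})$, which is at most $\tilde O(r^\omega)$. The total is $\tilde O(nKr^{\omega-2})$.

Substituting $r=\lceil n/K\rceil$ into $n^2r^{\omega-3}+nKr^{\omega-2}$ gives the stated bound. ∎

**Corollary 1.** *Consider (1) on an $N\times N\times N$ mesh with the seven-point stencil and $n=N^3$. Let the contacts lie on the surface and be rational, now with dimensions $O(N^2)$ and degree $O(N)$. For $K\ge n$, the stencil entries of all $G^r_k$ and $G^<_k$ cost $\tilde O(nK)$.*

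**Proof.** Choose $\omega\le5/2$ and let the leaves be terminal. The clusters are boxes of bounded aspect ratio, so Property 1 holds with $b_{\mathsf C}=|\mathsf C|^{2/3}$. Each polynomial merge costs $\tilde O(|\mathsf C|^{2(\omega-1)/3}n)\le\tilde O(|\mathsf C|\,n)$. Steps 1 and 2 therefore cost $\tilde O(n^2)$, and Steps 3 and 4 cost $\tilde O(n(n+K))$. ∎

Classical nested dissection spends on the order of $n^2$ operations on a single energy on this mesh. Corollary 1 delivers $n$ energies for that cost, up to logarithms.

## 4 Arbitrary contacts

The self-energy of a semi-infinite lead is not rational in $E$. We now allow the contact blocks at different energies to be unrelated.

**Theorem 2.** *In the setting (1), let the contact blocks be arbitrary. Assume that no principal minor of $A(E)$ is the zero polynomial, and that every $A(E_k)$ is nonsingular. Then the following can be computed deterministically.*

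*(a) For any weights $w_k\in\mathbb C$, the stencil entries of $\sum_kw_kG^r_k$ and $\sum_kw_kG^<_k$, at cost*

$$
\tilde O\big(nN_x^{\omega-1}+K(1+p^\omega)\big).
$$

*(b) For any admissible $(\kappa,\epsilon)$, the stencil entries of all $G^r_k$ and $G^<_k$, at cost*

$$
\tilde O\big(nN_x^{\epsilon}(N_x^\kappa+K)+Kp^\omega\big).
$$

The two assumptions can always be arranged when $A(E)=EI-H$ and $(H-H^\dagger)/\mathrm i$ is negative semidefinite, in particular when $H$ is Hermitian. Let $I_{\mathsf P}$ be the projector on the contact nodes, and add $\mathrm iI_{\mathsf P}$ to both $A(E)$ and $\Sigma^r_k$. This leaves $A_k$ unchanged, and the principal minors remain monic.

To check nonsingularity, suppose that $(E_kI-H+\mathrm iI_{\mathsf P})x=0$. Multiplying by $x^\dagger$ and taking imaginary parts shows that $x$ vanishes on $\mathsf P$. Then $A_kx=0$, so $x=0$.

### 4.1 Reduction to traces

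Let $\Delta(E)$ be a variable $2n\times2n$ matrix of degree at most $D$, supported on adjacent positions. The numbers

$$
\phi_k=\operatorname{tr}\big(M_k^{-1}\Delta(E_k)\big)=\sum_{i,j}M_k^{-1}(i,j)\,\Delta_{ji}(E_k) \tag{4}
$$

are linear in $\Delta$, and their coefficients are the entries we want. We shall compute them by a linear circuit that uses an upward pass only, and then reverse the circuit. This avoids the complement clusters, whose degrees are large. All zero tests concern data independent of $\Delta$, so the reversal needs no genericity assumption.

Since $M$ is block triangular, the first assumption of Theorem 2 makes all its principal submatrices invertible over $\mathbb C(E)$. For an index set $\mathsf J$, define

$$
\tau(\mathsf J)=\operatorname{tr}\big(M(\mathsf J,\mathsf J)^{-1}\Delta(\mathsf J,\mathsf J)\big),\qquad \tau(\emptyset)=0.
$$

### 4.2 Two-sided elimination

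Let $\mathsf J$ and $\mathsf S$ be disjoint index sets, thought of as eliminated and active. A *frame* for $(\mathsf J,\mathsf S)$ consists of polynomial matrices $L$ with $|\mathsf S|$ rows and $R$ with $|\mathsf S|$ columns, and of degree vectors $s,t$, such that:

- $L$ is supported on the columns $\mathsf J\cup\mathsf S$, and $LM$ vanishes on the columns $\mathsf J$;
- $L$ has full row rank at every point of $\mathbb C$;
- $s$ bounds both $L$ and $LM$;
- the same three conditions hold with $R^T,M^T,t$ in place of $L,M,s$.

We store only $s$, $t$ and five square matrices of order $|\mathsf S|$:

$$
L_{\mathsf S}=L(:,\mathsf S),\quad R_{\mathsf S}=R(\mathsf S,:),\quad
X=(LM)(:,\mathsf S),\quad X'=(MR)(\mathsf S,:),\quad Y=L\Delta R.
$$

Only $Y$ depends on $\Delta$, and $\deg Y_{jl}\le s_j+t_l+D$. It plays the role of the two-sided update of $\Sigma$ in [1].

We use three operations, where $\mathsf S'\subseteq\mathsf S$.

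- **Eliminate $\mathsf S'$.** Take kernel bases $N$ of $X(:,\mathsf S')$ and $N'$ of $X'(\mathsf S',:)^T$ from Property 2. Replace $L,R$ by $NL,RN'^{\,T}$. The new pair is $(\mathsf J\cup\mathsf S',\mathsf S\setminus\mathsf S')$.
- **Delete $\mathsf S'$.** Do the same with kernel bases of $L(:,\mathsf S')$ and $R(\mathsf S',:)^T$. The new pair is $(\mathsf J,\mathsf S\setminus\mathsf S')$.
- **Join.** Given frames for $(\mathsf I_{\mathsf C_1},\mathsf B_{\mathsf C_1})$ and $(\mathsf I_{\mathsf C_2},\mathsf B_{\mathsf C_2})$ of two siblings, concatenate the rows of the $L$'s and the columns of the $R$'s. The new pair is $(\mathsf I_{\mathsf C_1}\cup\mathsf I_{\mathsf C_2},\mathsf B_{\mathsf C_1}\cup\mathsf B_{\mathsf C_2})$.

**Property 6 (frames).** *Each operation produces a frame and does not increase the total of $s$ or of $t$. Suppose that at most $b$ active indices are involved and that these totals are at most $\xi$, where $\xi\ge b$. Then the stored data are updated at cost (3), by a circuit that is linear in $\Delta$ and the old matrices $Y$. For a frame with $\mathsf S=\{v\}$,*

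$$
\tau(\mathsf J\cup\{v\})-\tau(\mathsf J)=\frac{Y}{XR_{\mathsf S}}. \tag{5}
$$

### 4.3 The algorithm and pseudo-codes

**Procedure** `split`(a frame for $(\mathsf J,\mathsf S)$)

1. If $\mathsf S$ is empty, return. If $|\mathsf S|=1$, emit the fraction (5) and return.
2. Divide $\mathsf S$ into nearly equal parts $\mathsf S'$ and $\mathsf S''$.
3. Call `split` on a copy of the frame with $\mathsf S''$ deleted.
4. Call `split` on a copy of the frame with $\mathsf S'$ eliminated.

The two calls treat $(\mathsf J,\mathsf S')$ and $(\mathsf J\cup\mathsf S',\mathsf S'')$. By telescoping, the emitted fractions add up to $\tau(\mathsf J\cup\mathsf S)-\tau(\mathsf J)$.

**Procedure** `upward`($\mathsf C$), which returns a frame for $(\mathsf I_{\mathsf C},\mathsf B_{\mathsf C})$

1. If $\mathsf C$ is a leaf, return its unit vectors, with $s=t=(\delta,\delta)$.
2. Join the frames returned by the two children.
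3. Call `split` on a copy with $\mathsf B_{\mathsf C}$ deleted.
4. Eliminate $\mathsf S_{\mathsf C}$ and return the result.

The matrix $M$ is block diagonal on $\mathsf I_{\mathsf C_1}\cup\mathsf I_{\mathsf C_2}$. Step 3 therefore emits $\tau(\mathsf I_{\mathsf C})-\tau(\mathsf I_{\mathsf C_1})-\tau(\mathsf I_{\mathsf C_2})$.

At the root the active set is $\mathsf P$. We keep the root frame and call `split` on one more copy of it. Altogether, $2n$ fractions are emitted, and their sum is

$$
\tau_*(E)=\operatorname{tr}\big(M(E)^{-1}\Delta(E)\big).
$$

The contacts enter only through the root frame.

**Property 7 (contacts).** *Evaluate the stored matrices of the root frame at $E_k$. Then the inverses below exist, and*

$$
\phi_k=\tau_*(E_k)+\operatorname{tr}(Z_kY),\qquad
Z_k=X'^{-1}\Theta_k\big(I-X^{-1}L_{\mathsf P}\Theta_k\big)^{-1}X^{-1}. \tag{6}
$$

### 4.4 Computation cost

**Proof of Theorem 2.** We first bound the cost of building and running the linear circuit $\Delta\mapsto(\phi_1,\dots,\phi_K)$.

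*Frames.* At a cluster $\mathsf C$ we can take $b=O(b_{\mathsf C})$ and $\xi=2\delta|\mathsf C|$. At depth $h$ of `split` there are at most $2^h$ frames, each with at most $\lceil b/2^h\rceil$ active indices and degree totals at most $\xi$. Both exponents of $b$ in (3) exceed 1, so the whole call also costs (3). Since $b_{\mathsf C}\le N_x$ and $b_{\mathsf C}^2\le|\mathsf C|$, summing over the clusters gives

$$
\tilde O\big(nN_x^\epsilon(N_x^\kappa+D)\big). \tag{7}
$$

*Adding the fractions.* A cluster emits $O(N_x)$ fractions. Their denominators have degree $O(|\mathsf C|)$ and do not depend on $\Delta$. Their numerators have degree $O(|\mathsf C|)+D$. Add all fractions along a balanced binary tree, without cancellation. This costs $\tilde O(nN_x+nD)$ and gives $\tau_*=a/q$. Here $q$ is fixed, $\deg q=\tilde O(nN_x)$, and $a$ is linear in $\Delta$, of degree $\tilde O(nN_x)+D$.

*Evaluating $\tau_*$.* The polynomial $q$ may vanish at some $E_k$. By repeated squaring modulo $q$, compute

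$$
q_1=\gcd\Big(q,\ \prod_k(E-E_k)^{\deg q}\Big).
$$

Each $M(E_k)$ is nonsingular, so $\tau_*$ has no pole at $E_k$. Thus $q_1$ divides $a$ for every $\Delta$, while $q/q_1$ vanishes at no $E_k$. Division by a fixed polynomial and multipoint evaluation are linear circuits of nearly linear size. All values $\tau_*(E_k)$ therefore cost $\tilde O(nN_x+D+K)$.

*Contacts.* Evaluating the root frame costs $\tilde O(pn+p^2(D+K))$. Forming the matrices $Z_k$ and the traces in (6) costs $\tilde O(Kp^\omega)$.

Since $p^2=O(n)$, the whole circuit costs (7) plus $\tilde O(K(1+p^\omega))$.

We now use the transposition principle [19]: if a linear circuit with $\ell$ steps and $m$ inputs computes one linear form, its reversal finds all $m$ coefficients in $O(\ell+m)$ operations.

For (a), take $D=0$ and $(\kappa,\epsilon)=(1,\omega-2)$, and reverse the circuit for $\sum_kw_k\phi_k$. By (4), the coefficient of $\Delta_{ji}$ is $\sum_kw_kM_k^{-1}(i,j)$.

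For (b), take $D=K-1$ and regard the values $\Delta_{ji}(E_k)$ as the inputs. Interpolation recovers $\Delta(E)$ by a linear circuit of size $\tilde O(nK)$. Reverse the circuit for $\sum_k\phi_k$. The coefficient of $\Delta_{ji}(E_k)$ is $M_k^{-1}(i,j)$. ∎

### 4.5 Optimality of the contact term

Let $\omega_0$ be the exponent of matrix multiplication, that is, the infimum of the possible values of $\omega$.

**Theorem 3.** *Let $p\ge6$, $A(E)=EI$, $\Sigma(E)=0$ and $E_k=k$. Every algebraic computation tree that finds the diagonal of $\sum_kG^<_k$ for arbitrary contact blocks uses $\Omega(Kp^{\omega_0})$ operations in the worst case. The same holds for finding the diagonals of all $G^<_k$.*

The proof is in Appendix D.

Consequently, Theorem 2a has the optimal exponent whenever its contact term dominates. For $p=\Theta(N_x)$ this happens once $K\ge N_y$. The saving over separate runs with fast products is then a factor $N_y/N_x$, up to logarithms.

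In Theorem 2b, the output size and Theorem 3 force $\Omega(n+p^{\omega_0})$ operations per energy. For $K\ge N_x^\kappa$, our bound misses this only by the factor $N_x^\epsilon$, by logarithms, and by the slack in $\omega$.

## 5 Conclusion and discussion

When the device matrices are polynomial in the energy, a sufficiently long energy sweep has a lower order of cost than separate runs of nested dissection, unless arbitrary contact blocks dominate the cost.

For example, take a square mesh with absorbing layers in place of contact blocks, $K=n$, and $\omega$ close to $9/4$. FIND takes $n^{5/2}$ operations, and its version with fast products takes about $n^{17/8}$. Theorem 1 gives all energies in $\tilde O(n^2)$ operations. Theorem 2a gives the summed densities in about $n^{13/8}$.

By linearity, $\Sigma(E_k)$ may also be a combination of a bounded number of polynomial stencil matrices with arbitrary scalar coefficients, such as Fermi factors.

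The results have three limitations. They give no saving over nested dissection with fast products when $K\le N_x$. They do not cover scattering self-energies that vary arbitrarily with both node and energy. Finally, they are operation counts in exact arithmetic: we have not implemented the algorithms and make no claim about floating-point stability.

## Appendix A. Cluster sizes and polynomial matrices

**Proof of Property 1.** Halving an integer $\ell\ge2$ gives parts between $\ell/3$ and $2\ell/3$. By induction, every cluster is of one of two kinds:

- it has full width $N_x$ and length at least $N_x$;
- both its sides are at most $N_x$, and their ratio is at most 3.

A cluster of the first kind has at most $2N_x+p$ boundary nodes. In a cluster of the second kind, all boundary nodes, including the contact nodes, lie on the perimeter, which has $O(|\mathsf C|^{1/2})$ nodes.

Since $(2/3)^2<1/2$, a node lies in at most two clusters with size in $[m,2m)$. This gives the count. ∎

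**Proof of Property 2, part 2.** Suppose that $cN(z)=0$ for a constant row $c\ne0$. Then $cN/(E-z)$ is a polynomial vector in the kernel. Its unique coordinate vector in the basis $N$ is $c/(E-z)$, which is not polynomial. This is a contradiction. ∎

**Proof of Property 3.** By admissibility, the product of an $m\times m$ and an $m\times m'$ matrix costs $O(m^{1+\epsilon}(m^\kappa+m'))$, and so does the transposed product. To *slice* a polynomial vector at length $d$ is to write it as $\sum_uE^{ud}v_u$ with $\deg v_u<d$.

*Part 1.* Put $d=\lceil\xi/b\rceil$, $d_h=2^hd$ and $b_h=2b/2^h$. Place $j$ in class 0 if $s_j\le d$, and in class $h\ge1$ if $d_h/2<s_j\le d_h$. There are $O(\log 2b)$ nonempty classes, and class $h$ has at most $b_h$ members. We compute the contribution of each class to $NF$ separately.

A nonzero $N_{ij}$ forces $s'_i\ge s_j$. Hence at most $b_h$ rows of $N$ are nonzero on class $h$. Slicing these rows at length $d_h$ gives at most $b_h+\xi/d_h\le2b_h$ rows. Slicing the columns of $F$, restricted to the class, at the same length gives $O(b+bD/d_h)$ columns.

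Multiply the two sliced matrices using the FFT, and reassemble by shifts and additions. The cost is

$$
\tilde O\Big(d_h\,b_h^{1+\epsilon}\big(b_h^\kappa+b+bD/d_h\big)\Big).
$$

Since $d_hb_h\le4\xi$ and $b_h\le2b$, this is within (3).

*Part 2.* Write $Y=Y_1+Y_2$, where $Y_1$ holds the entries with $s_j\ge t_l$. By transposition it suffices to treat $Y_1$.

Row $j$ of $Y_1$ has degree at most $2s_j+D$, and $N$ also has type $(2s',2s)$. Part 1 therefore computes $NY_1$, whose row $i$ has degree at most $2s'_i+D$.

Slice these rows at length $d$, which gives $O(b+bD/d)$ rows. Since $t'$ bounds $N'$, slicing the columns of $N'^{\,T}$ at length $d$ gives $O(b)$ columns. The remaining product costs $\tilde O(d\,b^{1+\epsilon}(b^\kappa+bD/d))$, which is again within (3).

All slicing follows the prescribed degree bounds, and all matrix products are bilinear. Once $N$ and $N'$ are fixed, the computation is thus a linear circuit. ∎

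## Appendix B. Reduced systems

Fix $k$. The columns $\operatorname{own}(\mathsf C)$ of the nonsingular matrix $\hat M(E_k)$ are independent and vanish outside the rows $\mathsf C$. The rows $\mathsf C$ are independent as well. Writing $\#\mathsf C$ for their number, we obtain

$$
\dim\mathcal V_k(\mathsf C)=\#\mathsf C-|\operatorname{own}(\mathsf C)|. \tag{8}
$$

**Proof of Property 4.** In both cases the rows of $T(E_k)$ are independent, and $\mathcal V_k(\mathsf C)$ consists of those of their combinations that vanish on $\mathsf S$. In case 1 this is the definition.

In case 2, write a combination of the rows $\mathsf C$ as $v_1+v_2$, where $v_i$ combines the rows $\mathsf C_i$. Then $v_2$ vanishes on $\operatorname{own}(\mathsf C_1)$, and $v_1$ vanishes on $\operatorname{own}(\mathsf C_2)$. So $v_1+v_2$ vanishes on both sets exactly when $v_i\in\mathcal V_k(\mathsf C_i)$ for $i=1,2$. This proves the claim.

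By (8), $\dim\mathcal V_k(\mathsf C)$ is the number of rows of $T$ minus $|\mathsf S|$. Hence $T(:,\mathsf S)$ has full column rank at $E_k$, and therefore over $\mathbb C(E)$.

It follows that $N$ has $\dim\mathcal V_k(\mathsf C)$ rows. By Property 2 they remain independent at $E_k$, so they form a basis of the left kernel of $T(E_k)(:,\mathsf S)$. Thus $(NT)(E_k)$ is a basis of $\mathcal V_k(\mathsf C)$. By construction, $NT$ vanishes identically outside $\operatorname{sh}(\mathsf C)$. ∎

**Proof of Property 5.** The stacked rows are independent and vanish on $\operatorname{own}(\bar{\mathsf C})$. By (8), their number is $\#\mathsf C+\#\bar{\mathsf C}-|\operatorname{own}(\bar{\mathsf C})|$, which equals the number of columns kept. The matrix is therefore square and nonsingular.

The columns kept are those met by the pattern of the two rows of $\mathsf C$. There are $O(1)$ of them, and they include all indices adjacent to $\mathsf C$.

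For $j\in\mathsf C$, the vector $x=\hat M(E_k)^{-1}e_j$ is annihilated by the rows $\bar{\mathsf C}$, hence by $\mathcal U_{\bar{\mathsf C}}(E_k)$. Its restriction to the columns kept therefore solves the small system with right-hand side $e_j$. ∎

## Appendix C. Frames and contacts

**Proof of Property 6.** Since $LM$ vanishes on $\mathsf J$,

$$
\begin{aligned}
L(:,\mathsf J)&=-L_{\mathsf S}M(\mathsf S,\mathsf J)M(\mathsf J,\mathsf J)^{-1},\\
X&=L_{\mathsf S}\big[M(\mathsf S,\mathsf S)-M(\mathsf S,\mathsf J)M(\mathsf J,\mathsf J)^{-1}M(\mathsf J,\mathsf S)\big].
\end{aligned}\tag{9}
$$

As $L$ has full row rank, the first line shows that $L_{\mathsf S}$ is invertible over $\mathbb C(E)$. The bracket is a Schur complement in an invertible principal submatrix, so $X$ is invertible too. The same holds for $R_{\mathsf S}$ and $X'$.

*Eliminate and delete.* The matrices whose kernels we take thus have full column rank, and they are bounded by $s$ or $t$. Property 2 gives $N,N'$ with $|\mathsf S|-|\mathsf S'|$ rows, of full row rank at every point. Their types are $(s',s)$ and $(t',t)$, with $|s'|\le|s|$ and $|t'|\le|t|$.

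The rank and degree conditions of a frame follow. The support and vanishing conditions hold by the choice of the kernels.

The new stored matrices are $NYN'^{\,T}$ and submatrices of $NL_{\mathsf S}$, $NX$, $R_{\mathsf S}N'^{\,T}$ and $X'N'^{\,T}$. Property 3 computes them. The kernel bases also fit within (3): a square product is a special case of the rectangular one, so Property 2 can be used with exponent $\min(\omega,1+\kappa+\epsilon)$.

*Join.* No index of $\mathsf I_{\mathsf C_2}$ is adjacent to $\mathsf C_1$. Hence $L_1M$ vanishes on $\mathsf I_{\mathsf C_2}$, and the symmetric statements hold for $L_2$, $R_1$ and $R_2$. The supports are disjoint, so the ranks add. We concatenate the degree vectors.

Write $\mathsf B_i=\mathsf B_{\mathsf C_i}$. The new $L_{\mathsf S}$ and $R_{\mathsf S}$ are block diagonal, and the diagonal blocks of $X,X',Y$ are the old matrices. Their $(1,2)$ blocks are, respectively,

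$$
L_{\mathsf B_1}M(\mathsf B_1,\mathsf B_2),\qquad
M(\mathsf B_1,\mathsf B_2)R_{\mathsf B_2},\qquad
L_{\mathsf B_1}\Delta(\mathsf B_1,\mathsf B_2)R_{\mathsf B_2},
$$

and the $(2,1)$ blocks are analogous. A matrix bounded by $s$ has type $(s,0)$. Property 3 therefore applies, with excess degree $\delta$ for the first two products and $D$ for the third. The term $b^{2+\epsilon}\delta$ is within (3), because $\xi\ge b$ and $\kappa\ge1$.

*Formula (5).* Let $\mathsf S=\{v\}$. By (9) and its analogue for $R$, the block inversion formula on $\mathsf J\cup\{v\}$ reads

$$
M(\mathsf J\cup\{v\},\mathsf J\cup\{v\})^{-1}=\big(M(\mathsf J,\mathsf J)^{-1}\oplus0\big)+R\,(LMR)^{-1}L .
$$

Moreover, $LMR=XR_{\mathsf S}$. Multiplying by $\Delta$ and taking the trace gives (5). ∎

**Proof of Property 7.** Evaluate all matrices at $E_k$. At the root, $LM=X\Pi^T$ and $MR=\Pi X'$. Since $M$ is invertible and $L,R$ have full rank, $X$ and $X'$ are invertible. Hence

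$$
\Pi^TM^{-1}=X^{-1}L,\qquad M^{-1}\Pi=RX'^{-1},\qquad g:=\Pi^TM^{-1}\Pi=X^{-1}L_{\mathsf P}.
$$

We have $\det M_k=\det M\cdot\det(I-g\Theta_k)\ne0$. The Dyson (Woodbury) identity gives

$$
M_k^{-1}=M^{-1}+M^{-1}\Pi\,\Theta_k(I-g\Theta_k)^{-1}\Pi^TM^{-1}=M^{-1}+RZ_kL.
$$

Multiplying by $\Delta(E_k)$ and taking the trace gives (6). ∎

## Appendix D. The lower bound

We use three classical results, all of which are proved in [19].

- The nonscalar complexity of all partial derivatives of a rational function is at most three times that of the function (Baur and Strassen [18]).
- The nonscalar complexity of a bilinear map over an infinite field, divisions allowed, is at least half its tensor rank (Strassen).
- For $m\ge2$, the rank of $K$ independent $m\times m$ matrix products is at least $Km^{\omega_0}$ (Schönhage [23]).

The exponent $\omega_0$ is the same over $\mathbb R$ and $\mathbb C$.

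**Proof of Theorem 3.** Let $m=\lfloor p/3\rfloor$, and let $B_k,C_k,F_k$ be arbitrary real $m\times m$ matrices. Choose the contact blocks so that, on $3m$ of the contact nodes,

$$
A_k=\begin{pmatrix}I&-B_k&0\\0&I&-C_k\\0&0&I\end{pmatrix},\qquad
\Sigma_k=\begin{pmatrix}0&0&0\\0&0&0\\F_k&0&0\end{pmatrix}.
$$

Elsewhere, $A_k=kI$ and $\Sigma_k=0$.

The first block column of $A_k^{-1}$ has blocks $I,0,0$, and the third has blocks $B_kC_k,C_k,I$. The only diagonal block of $G^<_k$ that can be nonzero is therefore $B_kC_kF_k$. From either of the two outputs, additions alone give

$$
f=\sum_k\operatorname{tr}(B_kC_kF_k).
$$

The tree has finitely many paths, so one of them is followed by a Zariski-dense set of real inputs. Each complex operation on this path takes $O(1)$ real operations. The path thus yields a real straight-line program for $f$.

The partial derivatives of $f$ with respect to the $F_k$ are the entries of the $K$ independent products $B_kC_k$. By the three results above, the path has length $\Omega(Km^{\omega_0})$. ∎

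## References

1. S. Li, E. Darve, Extension and optimization of the FIND algorithm: computing Green's and less-than Green's functions, arXiv:1104.0623.
2. S. Li, S. Ahmed, G. Klimeck, E. Darve, Computing entries of the inverse of a sparse matrix using the FIND algorithm, J. Comput. Phys. 227 (2008).
3. A. Svizhenko, M. P. Anantram, T. R. Govindan, B. Biegel, R. Venugopal, Two-dimensional quantum mechanical modeling of nanotransistors, J. Appl. Phys. 91 (2002).
4. A. Erisman, W. Tinney, On computing certain elements of the inverse of a sparse matrix, Commun. ACM 18 (1975).
5. L. Lin, J. Lu, L. Ying, R. Car, W. E, Fast algorithm for extracting the diagonal of the inverse matrix with application to the electronic structure analysis of metallic systems, Commun. Math. Sci. 7 (2009).
6. U. Hetmaniuk, Y. Zhao, M. P. Anantram, A nested dissection approach to modeling transport in nanodevices: algorithms and applications, arXiv:1305.1070.
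7. V. Maillou, M. Bollhöfer, O. Schenk, A. N. Ziogas, M. Luisier, Parallel quadratic selected inversion in quantum transport simulation, arXiv:2601.04904.
8. R. Lipton, D. Rose, R. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979).
9. E. Solomonik, Sparse LDL, LU, and inverse butterfly factorization via tree decomposition, arXiv:2504.20305.
10. D. Mamaluy, M. Sabathil, P. Vogl, Efficient method for the calculation of ballistic quantum transport, J. Appl. Phys. 93 (2003).
11. W. Eberly, Black box Frobenius decompositions over small fields, ISSAC 2000.
12. A. Karczmarz, P. Sankowski, Sensitivity and dynamic distance oracles via generic matrices and Frobenius form, arXiv:2308.08870.
13. C. De Sa, A. Gu, R. Puttagunta, C. Ré, A. Rudra, A two pronged progress in structured dense matrix multiplication, arXiv:1611.01569.
14. W. Zhou, G. Labahn, A. Storjohann, Computing minimal nullspace bases, ISSAC 2012.
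15. V. Neiger, C. Pernet, Deterministic computation of the characteristic polynomial in the time of matrix multiplication, arXiv:2010.04662.
16. C.-P. Jeannerod, G. Villard, Essentially optimal computation of the inverse of generic polynomial matrices, J. Complexity 21 (2005).
17. W. Zhou, G. Labahn, A. Storjohann, A deterministic algorithm for inverting a polynomial matrix, J. Complexity 31 (2015).
18. W. Baur, V. Strassen, The complexity of partial derivatives, Theoret. Comput. Sci. 22 (1983).
19. P. Bürgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.
20. J. von zur Gathen, J. Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.
21. OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, October 2026.
22. P. Uznański, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494.
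23. A. Schönhage, Partial and total matrix multiplication, SIAM J. Comput. 10 (1981).
24. S. Etter, Incomplete selected inversion for linear-scaling electronic structure calculations, arXiv:2001.06211.
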